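# Tight memory–depth trade-offs for temporal graph networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent node memory is the defining component of many temporal graph networks (TGNs). Souza et al. showed that enough message-passing layers make it redundant for telling nodes apart, provided embeddings have unlimited size. We determine how many layers of bounded width are needed to *compute* what memory computes. The answer depends on the time at which a layer reads its neighbors.

Consider $n$ nodes, $m$ events, and embeddings $w$ times larger than a memory state. Layers that read neighbors at the query time need depth $\Theta(n+m/w)$. Layers that read them at the time of each event need depth $\Theta(n+\sqrt{nm/w})$. Sufficiently far below this depth, they predict a single memory bit essentially no better than chance, even on a four-node path. The proof rests on a direct-sum theorem for rounds of communication.

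Combining the two kinds of reading changes the picture. We construct a memoryless *dual-time* network that simulates every memory module at depth $O(n\log m)$ once $w\ge n$. We also show that linear memory can be removed at logarithmic depth. This separates nonlinear memory from deep stacks of linear memories, with no complexity assumption.

## 1 Introduction

Temporal graph networks process a stream of timestamped interactions with two mechanisms [1, 2, 3]. *Memory* keeps a state at each node and updates the two endpoints of every event. *Message passing* builds embeddings layer by layer from temporal neighborhoods. Memory is cheap, but it creates long chains of dependencies across nodes. A layered network has no such feedback. Whether the second mechanism can stand in for the first is therefore a basic design question.

Souza et al. [1, Proposition 3] gave the first answer. They showed that $\Delta$ extra layers distinguish all the nodes that memory distinguishes, where $\Delta$ is the length of the longest time-respecting walk. In their account, memory compensates for a small receptive field. However, $\Delta$ can be as large as the number of events, and the argument places no limit on width. Later theory has also concentrated on distinguishing power [4, 5, 6], and a recent survey asks which temporal components justify their cost [7]. Three questions remain. How many layers is memory worth? Does it still help once the receptive field covers the whole graph? Can a different memoryless design replace it cheaply?

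We answer these questions in terms of simulation: a network must reproduce the memory states. Two conventions for temporal message passing are in use. A layer may read a neighbor's embedding at the *query time*, as in [1], or at the *event time*, as in TGAT [3]. Wałęga and Rawson [4] found such conventions to be incomparable in distinguishing power. We show that their costs of replacing memory differ quadratically. On a fixed set of nodes, their combination is exponentially cheaper than either (Table 1).

| Layers | Memory to be replaced | Depth | Result |
|---|---|---|---|
| Query-time | arbitrary | $\Theta(n+m/w)$ | Proposition 1 |
| Event-time | arbitrary | $\Theta(n+\sqrt{nm/w})$ | Theorems 1 and 2 |
| Event-time | linear, of dimension $d$ | $O((n+n^2d^2/w)\log m)$ | Proposition 2 |
| Dual-time | arbitrary | $O((n+n^2/w)\log m)$ | Theorem 3 |

*Table 1: Depth needed to replace memory on $n$ nodes and $m$ events, at width $w$.*

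**In summary**, this paper provides:

- the exchange rate between memory, depth and width for both standard forms of temporal message passing, up to absolute constants;
- an average-case lower bound showing that the advantage of memory goes beyond its receptive field, and that linear memories do not share this advantage;
- a memoryless architecture that simulates every memory module at a depth logarithmic in the length of the stream.

## 2 Preliminaries

**Event streams.** The nodes are $1,\dots,n$, and node $v$ has a feature $x_v$. A stream has at most $m$ events. The $t$-th event $(u,v,t)$ joins two distinct nodes, is undirected, and has a feature $e_t$. Physical times may be included in the features. We write $\mathcal G(t)$ for the temporal graph formed by the first $t$ events.

A *word* has $b$ bits, where $b\ge 40\log_2 m$ is arbitrary. Each feature and each memory state occupies one word. Throughout, $4\le n\le m$, the width $w\ge2$ is an integer, and all implied constants are absolute.

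**Memory.** A memory module is any function $\mathrm{Mem}$ with a one-word output. It starts from $s_v(0)=x_v$. If event $t$ joins $v$ to $u$, then

$$s_v(t)=\mathrm{Mem}\big(s_v(t-1),\,s_u(t-1),\,e_t,\,t\big),\tag{1}$$

and symmetrically for $u$. All other states stay unchanged.

**Memoryless networks.** Put $h_v^{(0)}(t)=(v,x_v,t)$, and let $H_v^{(\ell)}(t)=(h_v^{(0)}(t),\dots,h_v^{(\ell-1)}(t))$. Layer $\ell$ computes

$$h_v^{(\ell)}(t)=F^{(\ell)}\Big(H_v^{(\ell)}(t),\ \{\!\!\{(\mu,t',e_{t'}) : (u,v,t')\in\mathcal G(t)\}\!\!\}\Big).\tag{2}$$

The message $\mu$ determines the type of the layer:

- a **query-time** layer uses $\mu=H_u^{(\ell)}(t)$;
- an **event-time** layer uses $\mu=\big(H_u^{(\ell)}(t'),H_v^{(\ell)}(t')\big)$;
- a **dual-time** layer uses both.

The network has *width* $w$ if every embedding occupies at most $w$ words. As in [1], the maps $F^{(\ell)}$ are arbitrary. Query-time layers include those of [1]. Event-time layers include those of TGAT, as well as any recurrent, state-space or attention model run over one node's own history.

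Equation (2) grants node identifiers and skip connections from all lower layers [8]. This strengthens our lower bounds. Our upper bounds use both.

**Simulation.** An $L$-layer network *simulates* a memory if $h_v^{(L)}(t)=s_v(t)$ for every stream, node and time. We write $L_{\rm query}$, $L_{\rm event}$ and $L_{\rm dual}$ for the least depth at which every memory can be simulated by a width-$w$ network of the given type. An upper bound extends to a TGN with memory and message passing, by placing that TGN's layers on top.

All three depths are at least $n-1$. Indeed, a memory that swaps the states at each event can carry a node feature along a path on $n$ nodes, whereas each layer moves information by one edge.

## 3 The depth needed to replace memory

We first treat the two standard layer types, and then linear memories. All proofs are in Appendix A.

### 3.1 Reading neighbors at the query time

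For a given query, a query-time layer sends one embedding in each direction between two neighbors, however often they have met. Memory exchanges a word at every meeting. This difference determines the cost.

**Proposition 1 (Query-time layers).** $L_{\rm query}=\Theta(n+m/w)$.

Thus, at constant width, the layers of [1] need a depth proportional to the length of the stream.

### 3.2 Reading neighbors at the event time

An event-time layer exchanges $w$ words at every event. A single layer already carries more information than the memory does over the entire stream, so counting bits gives no lower bound. The obstacle is adaptivity: each message sent by the memory can depend on the previous reply.

**Theorem 1 (The square-root law).** $L_{\rm event}=\Theta\big(n+\sqrt{nm/w}\big)$.

For the upper bound, we cut the stream into blocks. All blocks first distribute their events in parallel. The states then advance by one block at a time.

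The lower bound holds on average. It also covers the usual arrangement in which query-time layers sit on top of a model of each node's history.

**Theorem 2 (Limitations of memoryless networks).** There is a memory, computed by a Boolean circuit of size $O(b^2)$, with the following property. Suppose that

$$L\ge n-3\qquad\text{and}\qquad L^2w\le nm/10^5 .$$

Then there is a distribution of streams on the $n$-node path, and a bit of one final memory state, that no network of depth $L$ and width $w$ predicts with probability above $1/2+1/m$. The network may be randomized, and may consist of event-time layers followed by query-time layers.

For $n=4$, three layers already cover the graph, yet the required depth is $\Omega(\sqrt{m/w})$. Moreover, only the features of these streams are random. Encodings that depend only on who met whom and when, such as the positional features of PINT [1], therefore do not help.

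The memory in Theorem 2 passes a value back and forth between two hubs. Before each pass, the current hub applies a permutation whose description arrives over many events. A network can save a round trip by sending such a description to the other hub. Lemma 3 shows that this strategy is optimal up to constants: halving the number of rounds requires communicating a constant fraction of the *entire* input.

### 3.3 Linear memory

Call a memory *linear of dimension* $d\le m$ if its states lie in $\mathbb Z_Q^d$, with $Q\le 2^b$, and each event applies an affine map to the pair of endpoint states. The coefficients may depend arbitrarily on the event's feature and on lower-layer embeddings of its endpoints at that time. PINT's walk counts, up to any fixed length, form a linear memory for a sufficiently large word size and modulus.

**Proposition 2 (Linear memory is cheap to replace).** If $w\ge d$, a linear memory can be simulated by $O((n+n^2d^2/w)\log m)$ event-time layers of width $w$.

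**Corollary 1 (Nonlinear versus linear memory).** Consider a stack of $L$ modules of width $w$, each an event-time layer or a linear memory. If the stack simulates the memory of Theorem 2 on four nodes, then $Lw=\Omega(\sqrt m/\log m)$.

## 4 Dual-time temporal graph net

The bottleneck in Theorem 2 is that two busy nodes may rarely meet. A dual-time network avoids it. Whenever a node takes part in an event, query-time reads can bring it data from anywhere in its connected component. Event-time reads then keep those data available to it at all later times.

**Fetching history.** The *record* of an event lists its endpoints, time and feature, together with its rank among the events of each endpoint. At each of its own events, a node $u$ requests records from every node $v$ in its current component. It asks for the $n$ most recent events of $v$ that it has not yet requested from $v$, or for all of them if fewer remain. We say that $u$ *holds* these records, along with the records of its own events.

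**Advancing checkpoints.** A *cut* is a set of events that contains, with each event, all earlier events at either endpoint. Its *checkpoint* lists, for each node $v$, the number $c_v$ of its events in the cut and its memory state after those events.

To answer a query, the nodes of the component start from the empty cut and repeat the following round $\lfloor\log_2m\rfloor+2$ times.

1. Each node enlarges the cut for as long as it can. It may add any event $(u,v,t')$ that it holds whose ranks are $c_u+1$ and $c_v+1$, and it updates the two states by (1).
2. The nodes share their checkpoints and adopt the union of their cuts.

**Theorem 3 (Expressiveness of dual-time networks).** This procedure is implemented by a memoryless dual-time network, and it simulates any given memory. Consequently,

$$n-1\ \le\ L_{\rm dual}\ =\ O\big((n+n^2/w)\log m\big).$$

The reason is that any stretch of history followed by an equally long stretch is held in full by some busy node. Each round therefore halves the age of the oldest unprocessed event.

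**What remains open?** For $w\ge n$, Theorem 3 is optimal up to a factor $O(\log m)$. We do not know whether this factor is necessary.

**Computational cost.** The layer maps in our constructions run in polynomial time, given access to $\mathrm{Mem}$ or to the coefficients of the linear memory. One map may replay many events, and a dual-time network involves the whole component at every event. Our upper bounds therefore concern depth and width. They do not make memoryless networks faster than memory.

## 5 Conclusion

We determined the depth that replaces memory for both standard forms of temporal message passing. For a fixed number of nodes and a fixed width, it grows linearly with the stream under query-time reads, and as a square root under event-time reads. Using both reads makes it at most logarithmic.

Two lessons follow for model design. First, nonlinear memory supplies adaptive interaction between nodes, which neither a large receptive field nor linear recurrences provide. Second, the time at which a neighbor is read can matter more than the number of layers. These are worst-case statements about representation, and we leave open how often trained memories exploit the advantage.

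## Appendix A: Proofs

### A.1 Further definitions and lemmata

A *site* is a pair $(v,t)$. It *reads* the sites whose embeddings appear in its messages in (2). It *knows* a value at layer $\ell$ if the value is a function of its inputs to $F^{(\ell)}$. Because of the skip connections, knowledge is never lost as $\ell$ grows.

A *packet* has two words. It holds one word of data together with a few indices and a tag. Put $\omega=\lfloor w/2\rfloor$. To *flood* a set of packets, each participating site outputs, in every layer, $\omega$ of these packets that it knows and has not yet output, or all of them if fewer remain. The following pipelining bound is classical [9].

**Lemma 1 (Flooding).** Suppose that at most $K$ packets are flooded, and that each site in a sequence $y_0,\dots,y_d$ reads the previous one. Any packet initially known to $y_0$ is output by $y_d$ within $d+\lceil K/\omega\rceil$ layers.

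*Proof.* Fix such a packet $a$. We claim that after $d+i$ layers, $y_d$ has output $a$ or at least $i\omega$ packets. This is clear if $i=0$ or $d=0$.

Otherwise, consider the situation after $d+i-1$ layers. By induction, $y_{d-1}$ has output $a$ or at least $i\omega$ packets, and $y_d$ has output $a$ or at least $(i-1)\omega$ packets. In the next layer, $y_d$ outputs either $\omega$ new packets or everything that it still has to output. The claim follows in both cases. Take $i=\lceil K/\omega\rceil$. ∎

In a network of event-time layers, $(v,t)$ knows everything that $(v,\tau)$ knows for $\tau\le t$. It receives all the messages that $(v,\tau)$ receives, and can recompute that site's embeddings layer by layer.

For $\tau\le t$, write $(u,\tau)\preceq(v,t)$ if there are nodes $u=u_0,\dots,u_d=v$, with $d\ge0$, and events $(u_{i-1},u_i,t_i)$ such that $\tau<t_1<\dots<t_d\le t$. Removing loops, we may take $d<n$. We use two facts.

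- **(F1)** If $(u,\tau)\preceq(v,t)$ and $\tau<t$, event-time flooding carries anything known to $(u,\tau)$ to $(v,t)$ along a path of at most $n$ sites, all with times in $(\tau,t]$. The path is $(u_0,t_1),(u_1,t_2),\dots,(u_d,t)$.
- **(F2)** Unrolling (1) back to time $\tau$ computes $s_v(t)$ from two kinds of data: the states $s_u(\tau)$ with $(u,\tau)\preceq(v,t)$, and the events $(u,u',t')$ with $t'>\tau$ and $(u,t')\preceq(v,t)$.

### A.2 Proof of Proposition 1: Query-time layers

**Statement 1: upper bound.** At query time $t$, flood all node features and events through $\mathcal G(t)$. There are at most $2m$ packets. By Lemma 1, each node knows its entire component after $O(n+m/w)$ layers, and can then evaluate (1).

**Statement 2: lower bound.** On the path $1,2,3,4$, repeat the events $\{1,2\},\{4,3\},\{2,3\}$ a total of $\lfloor m/3\rfloor$ times. The first two events load vectors of $\lfloor b/2\rfloor$ bits into the states of nodes $2$ and $3$. The third adds their inner product modulo two to a running bit. The final bit is the inner product of two arbitrary strings of length $M=\lfloor m/3\rfloor\lfloor b/2\rfloor$.

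Let Alice evaluate the network on nodes $1,2$, and Bob on nodes $3,4$. They need only exchange the embeddings of nodes $2$ and $3$ at the final time, which takes $2Lwb$ bits. The sign matrix of the inner product has rank $2^M$, so $2Lwb\ge M$. Together with $L\ge n-1$, this proves the claim. ∎

### A.3 A direct-sum theorem for rounds

For a random variable $U$ on a finite set, let $\mathrm d(U\mid V)$ be the expected total variation distance between the law of $U$ given $V$ and the uniform law. Conditioning on more information cannot decrease this quantity. Put

$$\mathrm{guess}(U\mid V)=\sum_v\max_u\Pr[U=u,\,V=v].$$

Let $q$ be a power of two, and identify $\mathbb F_q^2$ with $\mathbb F_{q^2}$ as vector spaces over $\mathbb F_q$. For a polynomial $P$ over $\mathbb F_{q^2}$ of degree less than $N$, define a permutation of $\mathbb F_q^5$ by

$$\sigma_P(z_1,\dots,z_5)=\Big(z_2,z_3,z_4,z_5,\ z_1+\big\langle (z_2,z_3),\,P(z_4,z_5)\big\rangle\Big).$$

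Here $(z_4,z_5)$ is read as one element of $\mathbb F_{q^2}$. A *key* is a tuple $g=(P_1,\dots,P_5)$ of such polynomials, and $\pi_g=\sigma_{P_5}\circ\dots\circ\sigma_{P_1}$. There are $q^{10N}$ keys. Set $\varepsilon=\frac52\sqrt{N/q}$.

The next lemma is an instance of leftover hashing [10].

**Lemma 2 (Extraction).** Let a key $g$ and a variable $V$ satisfy $\mathrm{guess}(P_l\mid P_{<l},V)\le q^{-2}$ for $l=1,\dots,5$. If $z$ is uniform and independent of $(g,V)$, then $\mathrm d(\pi_g(z)\mid z,V)\le\varepsilon$.

*Proof.* We have $\pi_g(z)=(z_6,\dots,z_{10})$, where

$$z_{l+5}=z_l+\big\langle(z_{l+1},z_{l+2}),\,P_l(z_{l+3},z_{l+4})\big\rangle .$$

Condition on $(P_{<l},V)$. The window $(z_l,\dots,z_{l+4})$ is a bijective image of $z$, so it is uniform and independent of $P_l$.

Two distinct polynomials agree on at most $N-1$ points. They therefore give the same $z_{l+5}$ with probability at most $(N-1)/q^2+1/q$. Two conditionally independent copies of $P_l$ are equal with average probability at most $q^{-2}$. So the average collision probability of $z_{l+5}$, given $(z,P_{<l},V)$, is at most $1/q+N/q^2$. By Cauchy–Schwarz,

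$$\mathrm d(z_{l+5}\mid z,P_{<l},V)\le\tfrac12\sqrt{N/q}.$$

The pair $(z,P_{<l})$ determines $z_6,\dots,z_{l+4}$. Summing over the five coordinates with the triangle inequality completes the proof. ∎

Now draw a point $p_0\in\mathbb F_q^5$ and keys $g_1,\dots,g_k$ uniformly and independently, and set

$$p_j=\pi_{g_j}(p_{j-1}).$$

Alice's input $X$ consists of the odd-indexed keys, and Bob's input $Y$ of the even-indexed keys. Both know $p_0$. They can compute $p_k$ with $k$ short messages.

**Lemma 3 (Direct sum for rounds).** Let $k\ge2$ and $N\ge5k+2$. Consider a deterministic protocol with $r\le k/2$ alternating messages of fixed lengths, totaling $C\le\frac1{16}kN\log_2q$ bits. Its transcript $\Pi$ satisfies

$$\mathrm d(p_k\mid p_0,\Pi)\le6k^2\sqrt{N/q}.$$

The protocol can afford to send many keys in full, so we cannot assume that every key stays secret. We combine alternating extraction [11] with a clean-up step in the spirit of density restoration [12]. The clean-up acts on groups of keys that change as the protocol proceeds.

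*Proof.*

**Step 1: An extended protocol.** We add public announcements to the protocol. The public state always consists of $p_0$, a rectangle $R=\mathcal X\times\mathcal Y$, and a set of *closed* indices. Given the history, the input is uniform on $R$. The keys with closed indices are constant on $R$. The other indices are *open*, and initially all are open.

List the open indices in increasing order. A *run* is a maximal consecutive block of this list that belongs to one party. Runs thus alternate between Alice and Bob. The *end* of a run is its largest index.

A *turn* consists of one original message, followed by a clean-up by its sender. In the clean-up, the sender looks for one of their own runs $I$ and a value $\gamma$ such that

$$\Pr_R[g_I=\gamma]>q^N\cdot q^{-10N|I|}.\tag{3}$$

The sender takes the first such pair, in a fixed order, and announces whether $g_I=\gamma$. If the answer is yes, all indices of $I$ become closed. This is repeated until no such pair remains. The process terminates, since every announcement shrinks $R$ or closes a run. A turn refines only the sender's side of the rectangle.

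**Step 2: Few runs are closed.** Let $K$ count the runs closed so far. Let $\rho\le1$ be the density of $R$ among all tuples of keys that agree with the closed keys. Consider

$$\Phi=\rho^{-1/2}\,(q^{N/2}/2)^K,$$

which starts at $1$.

A $c$-bit message splits $R$ into at most $2^c$ parts, with probabilities $\theta_i$. It multiplies the expectation of $\Phi$ by $\sum_i\sqrt{\theta_i}\le2^{c/2}$.

For an announcement, let $\theta$ be the probability in (3). A yes multiplies $\rho$ by more than $q^N$, and so multiplies $\Phi$ by at most $1/2$. A no multiplies $\rho$ by $1-\theta$. The expected factor is at most $\theta/2+\sqrt{1-\theta}\le1$.

At the end, therefore, $\mathbb E\,\Phi\le2^{C/2}$. Since $\Phi\ge q^{NK/4}$, Markov's inequality gives

$$\Pr[K\ge k/4]\le2^{C/2}q^{-Nk/16}\le q^{-Nk/32}\le q^{-1/2}.\tag{4}$$

**Step 3: Uncertainty passes from one run to the next.** For a fixed public state and an index $j$, define

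$$\delta_j(R)=\mathrm d\big(p_j\mid p_0,\dots,p_{j-1},\ \text{the input of the party that does not own } j\big).$$

Suppose that Bob has just finished a turn. Let $I$ be one of his runs, with end $j$, and suppose that it is preceded by a run of Alice with end $i$. We claim that

$$\delta_j(R)\le\delta_i(R)+\varepsilon.\tag{5}$$

Put $T=(p_0,\dots,p_{i-1})$ and $W=g_{I\setminus\{j\}}$. Fixing $T$ imposes constraints on individual keys, so $X$ and $Y$ are independent given $T$. The point $p_i$ is a function of $(T,X)$. Every index strictly between $i$ and $j$ is closed or lies in $I$. Hence $p_{j-1}=\Psi_W(p_i)$ for a permutation $\Psi_W$ determined by $W$. Moreover, $(T,W,X)$ determines $p_0,\dots,p_{j-1}$.

For a fixed value of $T$ and a fixed point $z$, let

$$\psi_T(z)=\mathrm d\big(\pi_{g_j}(\Psi_W(z))\mid W\big)\in[0,1],$$

computed under the law of $Y$ given that value of $T$. By conditional independence,

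$$\delta_j(R)\le\mathrm d(p_j\mid T,W,X)=\mathbb E\,\psi_T(p_i)\le\mathrm d(p_i\mid T)+\mathbb E\,\psi_T(z),$$

where $z$ is now uniform and independent of everything else. The first term on the right is at most $\delta_i(R)$.

The point $z'=\Psi_W(z)$ is also uniform and independent of $(X,Y)$. So the second term equals $\mathrm d(\pi_{g_j}(z')\mid z',T,W)$. Write $g_j=(P_1,\dots,P_5)$. No value of $g_I$ satisfies (3), and $T$ takes at most $q^{5k}$ values. Hence

$$\mathrm{guess}(P_l\mid P_{<l},T,W)\le\mathrm{guess}(P_l\mid P_{\ne l},T,W)\le q^{5k}\cdot q^{10N|I|-2N}\cdot q^{N-10N|I|}\le q^{-2}.$$

Lemma 2 now proves (5). The same argument applies with the parties exchanged.

**Step 4: Each turn spoils at most one more run.** After $t$ turns, call a run *good* if it is not among the first $t$ runs. Let $A_t$ be the expected sum of $\delta_j(R)$ over the ends $j$ of Alice's good runs. Define $B_t$ similarly for Bob. The expectations include the choice of $p_0$. We claim that

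$$A_t,\,B_t\le(t+1)k\varepsilon.\tag{6}$$

[*Base case*] All the maps are permutations, so $p_{j-1}$ is uniform and independent of the keys. Apply Lemma 2 with $z=p_{j-1}$, and with $V$ the tuple of all keys other than $g_j$. The pair $(z,V)$ determines $p_0,\dots,p_{j-1}$ and the other party's input. Hence $\mathbb E\,\delta_j\le\varepsilon$ for every $j$.

[*Induction step*] Suppose that turn $t+1$ is Bob's, and that it changes $R$ to $R'$. For an index $i$ of Alice, $\delta_i(R)$ is the average over $Y\in\mathcal Y$ of a quantity that depends only on $p_0$, $\mathcal X$ and $Y$. Bob's turn partitions $\mathcal Y$ and leaves $\mathcal X$ unchanged. Therefore, given the state before the turn,

$$\mathbb E\,\delta_i(R')=\delta_i(R).\tag{7}$$

During the turn, Alice's runs can only merge. Also, the position of the run containing a given open index can only decrease. So if a new run of Alice has position at least $t+1$, its end was the end of one of her good runs before the turn. With (7), this gives $A_{t+1}\le A_t$.

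After the turn, every good run of Bob has position at least $t+2$. It is thus preceded by a run of Alice with position at least $t+1$, and different runs have different predecessors. Applying (5) to $R'$, and then (7), gives $B_{t+1}\le A_t+k\varepsilon$. Alice's turns are symmetric, so (6) holds.

**Step 5: The last point.** Closing a run reduces the number of runs by at most two. If $K<k/4$, then more than $k/2\ge r$ runs remain, so the last run is good. All indices after its end $j$ are closed, and so $p_k$ is the image of $p_j$ under a publicly known permutation.

The final public history determines $(p_0,\Pi)$. By (4) and (6), and since $r+1\le k$,

$$\mathrm d(p_k\mid p_0,\Pi)\le q^{-1/2}+2(r+1)k\varepsilon\le6k^2\sqrt{N/q}.\qquad∎$$

### A.4 Proof of Theorem 2: Limitations of memoryless networks

**Step 1: The memory.** Let $q=2^{\lfloor b/7\rfloor}$. Then $\log_2q\ge b/8$, and so $q\ge m^5$. A state is a pair $(z,a)\in\mathbb F_q^5\times\mathbb F_{q^2}$, which fits in one word. There are two kinds of event.

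- A *coefficient* event carries $c\in\mathbb F_{q^2}$ and a flag. Each endpoint sets $a\leftarrow a\cdot(z_4,z_5)+c$, computed in $\mathbb F_{q^2}$. If the flag is set, it then sets $z\leftarrow(z_2,z_3,z_4,z_5,\,z_1+\langle(z_2,z_3),a\rangle)$ and $a\leftarrow0$.
- A *pass* event swaps the states of its endpoints.

By Horner's rule, $N$ coefficient events, with only the last one flagged, transform $(z,0)$ into $(\sigma_P(z),0)$. The update uses a constant number of field operations, so it has a circuit of size $O(b^2)$.

**Step 2: The streams.** On the path $1,\dots,n$, Alice's hub is node $2$ and Bob's hub is node $n-1$. They are at distance $D=n-3\ge n/4$. Set

$$r=\lceil L/D\rceil+1,\qquad k=2r,\qquad N=384Lw.$$

Since $L\ge D$, we have $4\le k\le6L/D$, $N\ge5k+2$ and $N\ge D$.

Draw $p_0,g_1,\dots,g_k$ as in Lemma 3, and give every node the feature $(p_0,0)$. The stream has $k$ stages. In stage $j$, the hub of the owner of $g_j$ receives that key through $5N$ coefficient events with its adjacent leaf. Then $D$ pass events carry its state to the other hub, which ends the stage in state $(p_j,0)$. The number of events is

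$$t^*=k(5N+D)\le6kN\le13824\,L^2w/D\le55296\,L^2w/n\le m.$$

The target is the first bit of $p_k$, stored at time $t^*$ in the hub that received the last pass.

**Step 3: From a network to a protocol.** Fix the network's random bits. To compute its prediction, we need the event-time layers at all times and the query-time layers at time $t^*$ only. Call these embeddings *relevant*.

Along the inner part of the path, a hub's relevant embeddings are read only at the times of its $k$ pass events and at $t^*$. Its owner will publish the embeddings at these times. This costs at most $(k+1)wb$ bits per layer for each hub. Layer $0$ is known to both parties.

All events between the hubs are public, and each layer moves information by one edge. Hence Alice can compute her hub's relevant embeddings up to layer $\ell$ from three things: $p_0$, her keys, and Bob's published embeddings up to layer $\ell-D$. The same holds for Bob.

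The parties speak alternately. In message $i$, the sender publishes all their remaining layers up to $\min(iD,L)$. After $r$ messages, both have published all $L$ layers, including the prediction. The total length is

$$C\le2(k+1)Lwb\le3kLwb\le24kLw\log_2q=\tfrac1{16}kN\log_2q.$$

By Lemma 3, the prediction is correct with probability at most $1/2+6k^2\sqrt{N/q}$. From $N\ge5k$ and $5kN\le m$ we get $k^2\le m/25$. Since $N\le m$ and $q\ge m^5$, the advantage is less than $1/m$. Averaging over the network's random bits completes the proof. ∎

### A.5 Proof of Theorem 1: The square-root law

**Statement 1: lower bound.** We know that $L_{\rm event}\ge n-1$. Theorem 2 then gives $L_{\rm event}^2\,w>nm/10^5$.

**Statement 2: upper bound.** Divide the times $1,\dots,m$ into consecutive blocks of length $\Lambda=\lceil\sqrt{nmw}\rceil$.

First, in all blocks in parallel, the sites flood the events of their own block. By Lemma 1 and (F1), after $O(n+\Lambda/w)$ layers each site $(v,t)$ knows every event $(u,u',t')$ of its block with $(u,t')\preceq(v,t)$.

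Next, process the blocks in order. Suppose that the current block starts just after time $\tau$, and that every site $(u,\tau)$ knows $s_u(\tau)$. This holds for $\tau=0$. The sites of the block flood these $n$ states, which takes $O(n)$ layers. By (F1) and (F2), every site $(v,t)$ of the block then knows $s_v(t)$.

The total depth is

$$O\big(n+\Lambda/w+n\lceil m/\Lambda\rceil\big)=O\big(n+\sqrt{nm/w}\big).\qquad∎$$

### A.6 Proofs of Proposition 2 and Corollary 1: Linear memory

We use the doubling method for prefix products [13]. For $t\ge1$, let $\tau_i(t)$ be the largest multiple of $2^i$ that is smaller than $t$. Let $M_i(v,t)$ be the affine map that sends the tuple of all states at time $\tau_i(t)$ to $s_v(t)$. It has $O(nd^2)$ coefficients. We arrange for $(v,t)$ to learn $M_i(v,t)$ for $i=0,1,\dots$ in turn.

The map $M_0(v,t)$ is known at once. Suppose that all the maps $M_i$ are known to their sites, and put $\tau=\tau_i(t)$. If $\tau_{i+1}(t)=\tau$, then $M_{i+1}(v,t)=M_i(v,t)$. Otherwise, $M_{i+1}(v,t)$ is obtained by substituting the maps $M_i(u,\tau)$ into $M_i(v,t)$. By (F2), only nodes $u$ with $(u,\tau)\preceq(v,t)$ are needed.

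By (F1), it suffices to flood these $O(n^2d^2)$ coefficients among the sites with times in $(\tau,\tau+2^i]$. All such intervals are handled in parallel, in $O(n+n^2d^2/w)$ layers. After $\lceil\log_2m\rceil$ doublings, every map starts at time $0$. One more flood supplies the initial states. This proves Proposition 2.

For Corollary 1, the claim is trivial if $w>m$. Otherwise, replace each linear memory by $O(\log m)$ event-time layers of width $w^2$. Theorem 2 then gives $(L\log m)^2w^2=\Omega(m)$. ∎

### A.7 Proof of Theorem 3: Expressiveness of dual-time networks

**Step 1: Implementation without feedback.** In the first layer, each site outputs the number of events that its node has had so far. Through event-time messages, each site then knows the records of its node's events.

At every time $t$, the nodes perform three floods through $\mathcal G(t)$, using query-time messages. They flood their event counts, then the requests made by the endpoints of event $t$, and then the requested records. A request names a node and a rank. Each flood has $O(n^2)$ packets, so it takes $O(n+n^2/w)$ layers. By Lemma 1, every site outputs every packet flooded in its component.

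The requests of $u$ depend on its earlier requests. However, its whole sequence of requests is determined by the counts that it output at its own events. Those outputs lie in lower layers and reach $(u,t)$ through event-time messages. So $(u,t)$ can compute its requests right after the first flood. In the same way, after the third flood it knows every record that $u$ holds at time $t$.

Each checkpoint round needs one flood of $O(n^2)$ packets. For each $v$, the checkpoint of a union of cuts takes the entry with the largest $c_v$. The checkpoint of the empty cut is obtained by flooding the node features. The total depth is therefore $O((n+n^2/w)\log m)$.

Every computed checkpoint contains true memory states. It remains to show that the final cut contains all events of the component.

**Step 2: A tree of events.** Fix a query time $t$ and a component of $\mathcal G(t)$ that contains an event. An isolated node simply outputs its feature. For events $e,f$ of this component, with times $t_e,t_f\le t$, say that $f$ is *above* $e$ if $t_e<t_f$ and the two events lie in the same component of $\mathcal G(t_f)$.

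Components only grow with time. So this relation is transitive, and the events above any given event form a chain. The last event of the component is above all the others. We thus obtain a rooted tree. The *age* of an event is its depth in this tree, that is, the number of events above it. If two events share a node, the later one is above the earlier one.

**Step 3: Some node holds each piece of the tree.** Let $f$ have age $a\ge1$. Let $S_f$ consist of $f$ and its descendants of age less than $2a$. We claim that a single node holds all of $S_f$.

Each of the $a$ events above $f$ has two endpoints. So some node $u$ takes part in at least $2a/n$ of them. Take $e\in S_f$, with an endpoint $v$. At each of those events of $u$, the event $e$ has already occurred and $v$ lies in the component of $u$.

Suppose that $u$ never requested $e$ from $v$. Then, on each of these occasions, it requested $n$ new events of $v$ that are later than $e$. This gives at least $2a$ distinct events above $e$. But $e$ has age less than $2a$, a contradiction.

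**Step 4: Each round halves the remaining age.** Suppose that the current cut contains all events of age at least $2a$. Let $f$ have age $a$, and let $u$ hold $S_f$.

Consider any $e\in S_f$. Every earlier event at an endpoint of $e$ is a descendant of $e$. It therefore lies in $S_f$ or has age at least $2a$. By induction on time, the enlarged cut of $u$ contains all of $S_f$. The sets $S_f$ cover all events with age in $[a,2a)$. So after this round, the cut contains all events of age at least $a$.

All ages are less than $m$, so the hypothesis holds initially for $a=2^{\lfloor\log_2m\rfloor}$. After $\lfloor\log_2m\rfloor+1$ rounds, only the root can be missing. Its endpoints hold it and add it in the last round. The final checkpoint then contains $s_v(t)$ for every node $v$ of the component. ∎

## Appendix B: Additional related works

**Depth, width and distributed computing.** Loukas [14] transferred lower bounds from distributed computing to static graph networks. Proposition 1 follows that approach. Such bandwidth arguments do not apply to event-time layers, whose capacity grows with the number of events.

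A square-root law is known for computing random walks in distributed networks. The upper bound stitches together short walks prepared in parallel [15], and the lower bound combines long paths with bounded-round communication [16]. Our use of blocks and of a long path follows these ideas.

**Rounds in communication.** The classical pointer-chasing bounds [17, 18] are at most the size of a single table. In our reduction, a bound of that size would give only depth $m^{1/3}$ for constant $n$ and $w$. The tight exponent requires a bound proportional to the total size of all $k$ keys, which Lemma 3 supplies.

Alternating extraction is due to Dziembowski and Pietrzak [11]. Our argument extends it to the case in which the protocol adaptively reveals a constant fraction of the sources. The use of permutations and of merging runs serves this purpose. Round-preserving lifting [19] offers another route to bounds of this kind, but its direct application to pointer chasing loses logarithmic factors.

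**Recurrence and its removal.** A finite-state memory on a fixed set of nodes is an asynchronous automaton in the sense of Zielonka [20]. Adsul et al. [21] showed that every regular trace language is accepted by a cascade of localized automata. Their result removes feedback for a fixed automaton, and allows the resulting states to be much larger than the original ones. Theorem 1 determines the cost when the width is tied to the size of the memory.

On sequences, Merrill et al. [22] separated nonlinear recurrence from common state-space models under the assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$. Corollary 1 needs no such assumption, because it uses the locality of temporal graphs.
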